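\documentclass{llncs}

\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\plc}{\mathit{PS}^\mathit{cwa}}
\newcommand{\eplc}{\mathit{PS}^+}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\NT}{\mathrm{NT}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\TM}{\mathit{TM}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\und}{{\_}}
\newcommand{\tr}{{\bf T}}
\newcommand{\fa}{{\bf F}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\lla}{\leftarrow}
\newcommand{\n}{\mathbf{not}\,}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{The expressive power of answer-set programs with a bounded number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
East and Truszczy\'nski proved that the logic of propositional schemata with the Closed World Assumption captures the class NP-search. For every $k\geq 3$, we determine what it captures with $k$ variables per clause. In our setting, instances and solutions are relations of arity less than $k$ on $n$ elements, represented without any recoding. The data may supply $n\log^{O(1)}n$ integer constants, and the only predefined predicates are comparisons. We show that a search problem has a $k$-variable program if and only if it is solved by a nondeterministic machine that runs in time $n^{k-1}\log^{O(1)}n$ and ends with one free test: that a $(k-1)$-uniform hypergraph on $n\log^{O(1)}n$ vertices has no $k$-clique. The same class is captured by $k$-variable programs with cardinality atoms (with fixed bounds), and by $k$-variable normal logic programs under the stable-model semantics. It lies between nondeterministic time and Merlin--Arthur time, both $n^{k-1}\log^{O(1)}n$. We obtain a similar exact characterization when all predicates have arity at most $r$, where $2\leq r<k$.
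\end{abstract}

\section{Introduction}

In answer-set programming, a problem is described once, by a program, and each instance is supplied as a set of facts. The two are grounded together, and solutions are read from the models of the resulting propositional theory. A clause with $k$ variables has $N^k$ instances over $N$ constants. The number of variables per clause is therefore a basic resource of the method, and it is natural to ask which problems can be solved with a given number of them.

When this number is not limited, the answer is known. East and Truszczy\'nski \cite{et01} introduced the logic of propositional schemata with the Closed World Assumption, $\plc$, and its extension $\eplc$ by cardinality atoms. Their main theorem states that $\plc$ programs solve precisely the problems in NP-search. The same holds for $\eplc$ \cite{et01,et02} and for normal logic programs under the stable-model semantics \cite{mr03}. These results descend from Fagin's theorem \cite{fag74} on existential second-order logic.

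Several refinements of Fagin's theorem relate syntax to running time. Lynch \cite{lyn82} showed that relations of arity $r$ suffice to describe nondeterministic time $n^r$. Grandjean and Olive \cite{go04} proved that $k$ variables correspond exactly to nondeterministic RAM time $O(n^k)$ if function symbols may be quantified. That theorem does not apply to the formalisms above, as they guess only relations. For relational sentences, the best published bounds we know are due to Kopczy\'nski and Tan \cite{kt15}. On strings of length $n$, nondeterministic time $n^k$ can be described with $2k+1$ variables, and $k$ variables can be simulated in nondeterministic time $O(n^k\log^2 n)$. These bounds are a factor of two apart in the exponent.

Our goal is an exact characterization. We allow the data to contain more constants than the instance has elements, but only by a polylogarithmic factor. Under this convention, for $k\geq 3$ and for instances and solutions of arity less than $k$, we show that $k$-variable $\plc$ programs have precisely two abilities. They can carry out a nondeterministic computation of length about $n^{k-1}$, and they can check that a $(k-1)$-uniform hypergraph on about $n$ vertices has no $k$-clique. In particular, a graph problem has a three-variable program if and only if it reduces, in nondeterministic nearly quadratic time, to triangle-freeness of graphs with nearly the same number of vertices. The theorem of East and Truszczy\'nski follows from our result by padding.

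We then show that neither cardinality atoms with fixed bounds nor the stable-model semantics change this class. The three formalisms were known to be equivalent as a whole. In our setting they are equivalent for each number $k\geq 3$ of variables. The usual translations do not give this. Spelling out a cardinality atom takes additional variables, and the ordered completion of a logic program \cite{alzz12} introduces predicates that compare two tuples.

Finally, we place the class between nondeterministic and Merlin--Arthur time with the \emph{same} exponent $k-1$. We also show that its best nondeterministic time bound is exactly that of certifying the absence of a clique.

The connection of bounded-variable logic with matrix products and hypercliques is known from work on evaluating a first-order formula in a given structure \cite{wil14,nu26,ll26}. Here the structure has to be found, and this raises two further issues. A computation of length about $n^{k-1}$ must be described with a single spare variable. In the other direction, a model may contain about $n^k$ freely chosen atoms, which is more than the machine has time to guess.

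Section \ref{basic} recalls the logic $\plc$ and fixes the way problems are represented. Section \ref{power} states the main theorem, and Section \ref{ext} extends it to $\eplc$ and to logic programs. Time bounds are derived in Section \ref{comp}, and Section \ref{concl} lists questions that remain. The two characterization theorems are proved in the appendix.

\section{Basic logic $\plc$ and programs of bounded width}
\label{basic}

We use the logic $\plc$ of \cite{et01}. Its terms are variables and constants. Its predicates are divided into \emph{data}, \emph{program} and \emph{predefined} ones. In this paper the only predefined predicates are $=$ and $<$, and there are no predefined arithmetic operations. A \emph{clause} is a universally quantified implication
\[
a_1\wedge\ldots\wedge a_s\Ra B_1\vee\ldots\vee B_t .
\]
Here the $a_i$ are atoms, and each $B_j$ is an atom or an \emph{e-atom}, that is, an atom in which at least one variable is quantified existentially. Such variables are written as `$\und$'. An empty antecedent is written $\tr$, and an empty consequent $\fa$.

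A \emph{program} $P$ is a finite set of clauses. Let $D$ be a finite set of ground atoms over data predicates. A \emph{model} of $(D,P)$ is an Herbrand model of $P$, over the constants of $D$ and $P$, whose data atoms are exactly those in $D$.

A program has \emph{width} $k$ if none of its clauses uses more than $k$ variables, the existential ones included. It has \emph{arity} $r$ if none of its predicates has more than $r$ arguments.

We write $[n]=\{0,\ldots,n-1\}$, and we write $\Ot(g(n))$ for $O(g(n)\log^c (n+1))$ with an unspecified constant $c$. A \emph{search problem} $\Pi$ is given by two disjoint finite relational vocabularies $\sigma$ and $\tau$. Its \emph{instances} are the $\sigma$-structures with a universe $[n]$, $n\geq 1$. Each instance $I$ has a set $S_\Pi(I)$ of \emph{solutions}, which are $\tau$-structures on the same universe. We identify relations with sets of ground atoms. The problem has \emph{arity} $r$ if all predicates of $\sigma\cup\tau$ have at most $r$ arguments. Decision problems are those with $\tau=\emptyset$.

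For $N\geq n$, we represent the instance $I$ by the data
\[
D_N(I)= I\cup\{\f{elt}(i)\colon i\in[n]\}\cup\{\f{pos}(i)\colon i\in[N]\}.
\]
As in the examples of \cite{et01}, the predicate $\f{pos}$ serves to make a range of integers available. We say that a program $P$ \emph{directly solves} $\Pi$ if there is a function $N(n)$ such that
\begin{description}
\item[D1:] $n\leq N(n)=\Ot(n)$, and $N(n)$ is computable in time $\Ot(n)$;
\item[D2:] for every instance $I$ on $[n]$, the sets of $\tau$-atoms of the models of $(D_{N(n)}(I),P)$ are exactly the solutions for $I$.
\end{description}
The predicates of $\tau$ are program predicates. The definition in \cite{et01} permits arbitrary polynomial-time mappings for encoding instances and decoding solutions. Ours leaves all the work to the program.

For an example, consider coloring the edges of a graph red and blue so that no triangle is monochromatic. If $e$ is the symmetric edge relation, the following program of width 3 and arity 2 describes the set of red edges.
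\begin{description}
\item[MT1:] $\f{red}(X,Y)\Ra e(X,Y)$
\item[MT2:] $\f{red}(X,Y)\Ra \f{red}(Y,X)$
\item[MT3:] $\f{red}(X,Y)\wedge \f{red}(Y,Z)\wedge \f{red}(X,Z)\Ra\fa$
\item[MT4:] $e(X,Y)\wedge e(Y,Z)\wedge e(X,Z)\Ra \f{red}(X,Y)\vee \f{red}(Y,Z)\vee \f{red}(X,Z)$
\end{description}
A machine can guess a coloring and write down the disjoint union of the red graph and the blue graph in time $\Ot(n^2)$. It then remains to check that this graph on $2n$ vertices has no triangle. We will see that every program of width 3 for a graph problem can be understood in this way.

\section{Expressive power of $\plc$ programs of bounded width}
\label{power}

All machines in this paper are multi-tape Turing machines. They receive an instance as $n$ in unary, followed by the tables of its relations. For a real $c$, let $\NT(c)$ be the class of search problems for which some nondeterministic machine, running in time $\Ot(n^c)$, outputs on its accepting runs exactly the solutions.

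An \emph{$r$-uniform hypergraph} is a family of $r$-element sets of vertices, called edges. A \emph{$k$-clique} is a set of $k$ vertices all of whose $r$-element subsets are edges. Let $2\leq r<k$. An \emph{$(r,k)$-machine} is a nondeterministic machine such that
\begin{enumerate}
\item on an instance with universe $[n]$, every run takes $\Ot(n^r)$ steps;
\item every accepting run outputs a $\tau$-structure on $[n]$ and an $r$-uniform hypergraph on a vertex set $[m]$, where $m=\Ot(n)$.
\end{enumerate}
An accepting run is \emph{clique-free} if its hypergraph has no $k$-clique. The class $\CF(r,k)$ consists of the problems $\Pi$ of arity $r$ for which some $(r,k)$-machine outputs, on the clique-free runs for $I$, exactly the structures in $S_\Pi(I)$.

The following theorem is our main result. We prove it in the appendix.

\begin{theorem}
\label{main}
Let $k\geq 3$.
\begin{enumerate}
\item A search problem of arity $k-1$ is directly solved by a $\plc$ program of width $k$ if and only if it belongs to $\CF(k-1,k)$.
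\item Let $2\leq r<k$. A search problem of arity $r$ is directly solved by a $\plc$ program of width $k$ and arity $r$ if and only if it belongs to $\CF(r,k)$.
\end{enumerate}
For a given $(r,k)$-machine, the program in (2) can be chosen so that its models are in one-to-one correspondence with the clique-free runs.
\end{theorem}

Part (1) puts no bound on the arity of auxiliary predicates. Comparing it with part (2), we see that predicates with $k$ or more arguments add nothing to programs of width $k$.

A machine may always output the empty hypergraph. So, for $r\geq 2$, every problem of arity $r$ in $\NT(r)$ is directly solved by a program of width $r+1$. This contains the theorem of \cite{et01}. Indeed, take a problem in NP-search whose machine runs in polynomial time $p$, with $p(t)>t$. Represent an input string $w$, and its output strings, by unary relations on $[p(|w|)]$. The resulting problem is in $\NT(2)$, and so it has a program. The converse half of that theorem is the observation that models of a fixed program can be guessed and checked in polynomial time.

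For decision problems on graphs, the first level of Theorem \ref{main} reads as follows.

\begin{corollary}
A property of graphs is directly solved by a $\plc$ program of width 3 if and only if it reduces, in nondeterministic time $\Ot(n^2)$, to triangle-freeness of graphs with $\Ot(n)$ vertices.
\end{corollary}

\section{Extending the result --- $\eplc$ and stable models}
\label{ext}

The logic $\eplc$ \cite{et01} also allows \emph{c-atoms}, such as $l\{p(X,\und,Y)\}u$, on both sides of a clause. The bounds $l$ and $u$ are integers fixed in the program, and one of them may be absent. A c-atom has one or more underscores. It holds if the number of true atoms obtained by substituting constants for them is within the bounds. In the definition of width, each underscore counts as a variable.

A \emph{normal logic program} $R$ consists of rules
\[
a\lla b_1,\ldots,b_s,\n c_1,\ldots,\n c_t,
\]
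where the head $a$ is an atom over a program predicate. Its models for data $D$ are the stable models of $D\cup R$ \cite{gl88}. We recall the definition. The \emph{reduct} of a set of ground rules with respect to a set of atoms $M$ is obtained by deleting the rules with some $c_i\in M$ and erasing the negative literals from the others. The set $M$ is \emph{stable} if it is the closure of $D$ under the reduct of the grounding of $R$. Width, arity and direct solvability are defined as before.

\begin{theorem}
\label{three}
Parts (1) and (2) of Theorem \ref{main} remain true if $\plc$ programs are replaced by $\eplc$ programs (with fixed bounds in c-atoms), or by normal logic programs under the stable-model semantics.
\end{theorem}

Thus, for $k\geq 3$ and problems of arity less than $k$, c-atoms and recursion through stable models can be eliminated from a program of width $k$ without adding a variable. The price is a polylogarithmic factor in the number of constants.

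\section{Computing with programs of bounded width}
\label{comp}

Grounding a program of width $k$ takes time $\Ot(n^k)$. We will now show that a solution can be certified faster by a factor of about $n$, if the verifier may toss a few coins.

A search problem $\Pi$ belongs to the Merlin--Arthur class $\MA(c)$ if it has a randomized verifier that reads an instance $I$, a $\tau$-structure $J$ and a proof, runs in time $\Ot(n^c)$, and behaves as follows. If $J\in S_\Pi(I)$, some proof is accepted with probability 1. Otherwise, every proof is accepted with probability at most $1/2$.

\begin{corollary}
\label{ma}
Let $k\geq 3$ and let $\Pi$ have arity $k-1$. If $\Pi\in\NT(k-1)$, then $\Pi$ is directly solved by a $\plc$ program of width $k$. If $\Pi$ is directly solved by a $\plc$, $\eplc$ or normal logic program of width $k$, then $\Pi\in\MA(k-1)$, with $O(\log n)$ random bits.
\end{corollary}

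\pf The first assertion was noted in Section \ref{power}. For the second, Theorems \ref{main} and \ref{three} provide a $(k-1,k)$-machine. The proof given to the verifier contains an accepting run that outputs $J$ and a hypergraph on $[m]$. We check that there is no $k$-clique by one round of the sum-check protocol \cite{lfkn92}, in the manner of \cite{wil16}.

Let $A(x_1,\ldots,x_{k-1})$ be 1 if its arguments form an edge, and 0 otherwise. We work modulo a prime $p$ with $4km^{k-1}<p\leq 8km^{k-1}$, which is included in the proof and tested by trial division. For $y\in[m]^{k-2}$, let $A_y(t)$ be the polynomial of degree less than $m$ with $A_y(z)=A(y,z)$ for all $z\in[m]$. Put
\[
Q(t)=\sum_{x\in[m]^{k-1}}A(x)\prod_{j=1}^{k-1}A_{x^{(j)}}(t),
\]
where $x^{(j)}$ is $x$ without its $j$th entry. The degree of $Q$ is less than $km$. For $z\in[m]$, the value $Q(z)$ counts the tuples $x$ that form a $k$-clique with $z$, and there are fewer than $p$ of them. So the run is clique-free if and only if $Q$ vanishes on $[m]$.

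The proof also contains a polynomial $Q'$ of degree less than $km$. The verifier checks that $Q'$ vanishes on $[m]$, using $O(m^2)$ operations. It then picks $t$ at random from a set of residues whose size is a power of two between $2km$ and $4km$, and checks that $Q'(t)=Q(t)$. Evaluating the Lagrange basis at $t$ takes $O(m^2)$ operations. Computing all values $A_y(t)$, and then $Q(t)$, takes $O(m^{k-1})$ operations, whose operands can be brought together by sorting. If the run is clique-free, $Q'=Q$ is always accepted. If not, any $Q'$ that passes the first check differs from $Q$, and so agrees with it in fewer than $km$ points. \done

Without randomness, the best exponent is that of a single problem. Let $\f{Free}(r,k)$ be the problem of deciding that a given $r$-uniform hypergraph on $[n]$ has no $k$-clique.

\begin{corollary}
\label{free}
Let $2\leq r<k$ and $c\geq r$. Every problem of arity $r$ that is directly solved by a program of width $k$ and arity $r$ belongs to $\NT(c)$ if and only if $\f{Free}(r,k)\in\NT(c)$. This holds for each of the three formalisms. For $r=k-1$, the bound on the arity of programs may be dropped.
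\end{corollary}

\pf The problems in question form the class $\CF(r,k)$. It contains $\f{Free}(r,k)$, as the machine can copy its input to the output. Conversely, an $(r,k)$-machine followed by a machine for $\f{Free}(r,k)$ runs in time $\Ot(n^r+n^c)$. \done

Nondeterministic Turing machines simulate random-access machines with polylogarithmic overhead \cite{gs89}. Hence every deterministic algorithm for finding cliques yields a bound for all programs of the corresponding width. For $k=3$, triangle detection by matrix multiplication \cite{ir78} gives $\NT(\omega+\varepsilon)$ for every $\varepsilon>0$, where $\omega$ is the exponent of matrix multiplication. Corollary \ref{free} also makes the recent hyperclique algorithms with exponent below $k$ \cite{alppw26,fis26} relevant to larger widths. None of our results depends on them.

\section{Conclusions}
\label{concl}

For each $k\geq 3$ and problems of arity less than $k$, we identified the class directly solved by programs with $k$ variables per clause. It is the same for $\plc$, for $\eplc$ and for normal logic programs. A program can always be arranged so that one clause forbids a clique, while all the others describe a nondeterministic computation.

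We do not know whether the clique test can be removed. By Corollary \ref{free}, for width 3 this would mean that triangle-freeness has certificates that can be checked in time $\Ot(n^2)$. That would follow from a positive answer to K\"unnemann's question on verifying matrix products \cite{kun18}.

Our characterization uses the polylogarithmic allowance in (D1), and we do not obtain one for $N=n$. We also leave open the effect of c-atoms whose bounds depend on the instance, and of predefined arithmetic operations. Finally, our translations establish expressibility. We do not expect the programs they produce to be efficient in practice.

\section*{Appendix}

We first translate machines into programs, then programs into machines, and finally derive Theorems \ref{main} and \ref{three}. Throughout, $2\leq r<k$.

\subsection*{From machines to programs}

It is convenient to use an intermediate language. An \emph{$r$-formula} is the universal closure of a quantifier-free formula with at most $r$ variables. It may contain predicates of arity at most $r$, as well as unary function symbols and constant symbols, whose interpretation is to be guessed. Changing one argument at a time, as in the shift operators of \cite{kt15}, we can remove the function symbols with one additional variable.

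\begin{lemma}
\label{fun}
For every finite set $\Phi$ of $r$-formulas there is a $\plc$ program $P$ of width $r+1$ and arity $r$, without constants, with the following property. For all data $D$ whose set of constants is $[N]$, the models of $(D,P)$ correspond one-to-one to the expansions of $([N],<,D)$ that satisfy $\Phi$. The correspondence preserves the predicates of $\Phi$.
\end{lemma}

\pf Replace each constant symbol $c$ by a unary function symbol and add the formula $c(X)=c(Y)$. For each function symbol $f$, introduce a binary predicate $g_f$ for its graph, with the clauses
\[
\tr\Ra g_f(X,\und)\qquad\mbox{and}\qquad g_f(X,Y)\wedge g_f(X,Z)\Ra Y=Z .
\]
Every atom of $\Phi$ now has the form $p(w_1X_{i_1},\ldots,w_dX_{i_d})$, where $d\leq r$ and the $w_i$ are words over the function symbols. For all prefixes $v_i$ of the words $w_i$, introduce a $d$-ary predicate $p[v_1,\ldots,v_d]$. If all $v_i$ are empty, this predicate is $p$ itself. Whenever $v_i=vf$, add the two clauses expressing
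\[
g_f(Y_i,Z)\Ra\bigl(p[\ldots,vf,\ldots](\ldots,Y_i,\ldots)\Leftrightarrow p[\ldots,v,\ldots](\ldots,Z,\ldots)\bigr).
\]
They have $d+1$ variables. By induction on the total length of the $v_i$, these clauses hold exactly when each $p[v_1,\ldots,v_d](y_1,\ldots,y_d)$ has the truth value of $p(v_1y_1,\ldots,v_dy_d)$. It remains to rewrite $\Phi$ with the new predicates and to put it in conjunctive normal form. \done

Next we define a system of addresses. Let $\ell\geq 1$, $q=r\ell$ and $N=(q+1)2^\ell$. Each $x\in[N]$ is uniquely written as $j2^\ell+u$, with a \emph{level} $j\leq q$ and $u<2^\ell$. A \emph{cell} is a tuple $(j2^\ell+u_0,\ldots,j2^\ell+u_{r-1})$ of elements of the same level. We denote it by $(j,u)$, where $u=\sum_h u_h2^{h\ell}\in[2^q]$ is its \emph{address}. Binary digits are numbered from 0, starting with the least significant one. We need the following maps on cells.
\begin{itemize}
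\item $\f{base}$, $\f{top}$ and $\f{down}$ keep the address and change the level $j$ to $0$, to $q$ and to $\max(j-1,0)$, respectively.
\item $\f{first}$ keeps the level $j$ and sets the digits $0,\ldots,j-1$ of the address to 0.
\item $\f{side}_b$, for $b=0,1$, keeps the level $j$ and, if $j>0$, sets the digit $j-1$ of the address to $b$.
\end{itemize}
Since the level is repeated in every coordinate, each of these maps acts on the $r$ coordinates separately. This is why unary functions suffice.

\begin{lemma}
\label{addr}
There is a finite set $\Phi_0$ of $2$-formulas, independent of $\ell$, that is satisfied by exactly one expansion of $([N],<)$. Its functions include the level function and all the coordinates of the maps above.
\end{lemma}

\pf We use constant symbols $0$, $\f{mx}$ and $\lambda$, function symbols $s$, $\pi$ and $\f{lev}$, and predicates $\f{bit}$ and $\f{car}$. The symbol $\oplus$ is the exclusive or.
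\begin{description}
\item[A1:] $\neg(X<0)$; \ $\neg(\f{mx}<X)$; \ $s(\f{mx})=\f{mx}$; \ $\neg(X<Y\wedge Y<sX)$;\\
$X<\f{mx}\Ra X<sX$.
\item[A2:] $\neg\f{bit}(0,Y)$; \ $\f{car}(X,0)$;\\
$Y<\f{mx}\Ra(\f{car}(X,sY)\Leftrightarrow \f{car}(X,Y)\wedge\f{bit}(X,Y))$;\\
$X<\f{mx}\Ra(\f{bit}(sX,Y)\Leftrightarrow \f{bit}(X,Y)\oplus\f{car}(X,Y))$.
\item[A3:] $\pi(0)=\lambda$; \ $X<\f{mx}\Ra\pi(sX)=s(\pi X)$; \ $\f{lev}(0)=0$;\\
$X<\f{mx}\wedge\f{car}(X,\lambda)\Ra\f{lev}(sX)=s(\f{lev}(X))$;\\
$X<\f{mx}\wedge\neg\f{car}(X,\lambda)\Ra\f{lev}(sX)=\f{lev}(X)$.
\item[A4:] $0<\lambda$; \ $\f{car}(\f{mx},\lambda)$; \ $\f{lev}(\f{mx})=\pi^r(0)$.
\end{description}
(A1) defines the end points and the successor function. By induction on $x$, (A2) says that $\f{bit}(x,i)$ is the digit $i$ of $x$, and that $\f{car}(x,i)$ holds exactly when $2^i$ divides $x+1$. Then (A3) says that $\pi(x)=\min(x+\lambda,N-1)$ and $\f{lev}(x)=\lfloor x/2^\lambda\rfloor$. Finally, (A4) says that $\lambda>0$, that $2^\lambda$ divides $N$, and that $N/2^\lambda-1=\min(r\lambda,N-1)$. The left-hand side is less than $N-1$. So (A4) amounts to $N=(r\lambda+1)2^\lambda$, that is, to $\lambda=\ell$.

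An element is determined by its level and its lowest $\ell$ digits. We define each remaining function $f$ by specifying $\f{lev}(fX)$ and, for $Y<\lambda$, the value of $\f{bit}(fX,Y)$. The digit $Y$ of the coordinate $h$ is the digit $\pi^h(Y)$ of the address. For the coordinate $h$ we therefore use the following specifications.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
f & \f{lev}(fX) & \f{bit}(fX,Y)\\ \hline
\f{base} & 0 & \f{bit}(X,Y)\\
\f{top} & \pi^r(0) & \f{bit}(X,Y)\\
\f{down} & \max(\f{lev}(X)-1,0) & \f{bit}(X,Y)\\
\f{first} & \f{lev}(X) & \f{bit}(X,Y)\wedge\neg(\pi^hY<\f{lev}(X))\\
\f{side}_0 & \f{lev}(X) & \f{bit}(X,Y)\wedge s(\pi^hY)\neq\f{lev}(X)\\
\f{side}_1 & \f{lev}(X) & \f{bit}(X,Y)\vee s(\pi^hY)=\f{lev}(X)
\end{array}
\]
For $\f{down}$, the condition on the level is written as $\f{lev}(fX)=0$ if $\f{lev}(X)=0$, and as $s(\f{lev}(fX))=\f{lev}(X)$ otherwise. \done

We now describe a run of length $2^q$ by $O(q2^q)$ symbols. The idea of halving time and tape together comes from the oblivious simulation of Pippenger and Fischer \cite{pf79}. We use a nondeterministic form of it with aligned windows, which needs only the maps above.

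Consider a machine with two-way infinite tapes and a fixed initial configuration in which all heads are at position 0. We represent each head by a mark on the letter it scans. A \emph{node} is a pair $v=(j,a)$ with $0\leq j\leq q$ and $a\in[2^{q-j}]$. It stands for the steps between the times $a2^j$ and $(a+1)2^j$. If $j>0$, its children are $v_b=(j-1,2a+b)$, for $b=0,1$.

A \emph{record} assigns to each node $v=(j,a)$ an entry state and an exit state. For each tape, it assigns to $v$ two words $\f{in}_v$ and $\f{out}_v$ of possibly marked letters, indexed by the integers in $[-2^j,2^{j+1})$. If $j=0$, it also assigns a transition to $v$. If $j>0$, it assigns instead, for each tape, two numbers $e_0\in\{0,1\}$ and $e_1\in\{-1,0,1,2\}$. We require the following, for each tape.
\begin{description}
\item[R1:] If $j=0$, the transition leads from the entry state to the exit state. The only marked letter of $\f{in}_v$ is at position 0, and it is the letter that the transition reads. Applying the transition to $\f{in}_v$ gives $\f{out}_v$.
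\item[R2:] If $j>0$, then $v$ has the entry state of $v_0$ and the exit state of $v_1$, and the exit state of $v_0$ is the entry state of $v_1$. Put $w=2^{j-1}$, start with the word $\f{in}_v$, and do the following for $b=0$ and then for $b=1$: check that the positions $e_bw+[-w,2w)$ hold $\f{in}_{v_b}$, and overwrite them with $\f{out}_{v_b}$. Both checks succeed, and the result is $\f{out}_v$.
\item[R3:] At the root $v=(q,0)$, the entry state is initial, the exit state is accepting, and $\f{in}_v$ is the initial content of the positions $[-2^q,2^{q+1})$.
\end{description}

\begin{lemma}
\label{rec}
Records correspond one-to-one to runs of exactly $2^q$ steps that end in the accepting state. The words $\f{out}_v$ of the root give the final contents of the positions $[-2^q,2^{q+1})$.
\end{lemma}

\pf Consider such a run, a tape and a node $v=(j,a)$. Let $z(v)$ be the position of the head at time $a2^j$, rounded down to a multiple of $2^j$. During the next $2^j$ steps the head stays in the window $z(v)+[-2^j,2^{j+1})$. Let $\f{in}_v$ and $\f{out}_v$ be the contents of this window before and after these steps. Take the states and transitions from the run, and put $e_b=(z(v_b)-z(v))/w$. Then $e_0\in\{0,1\}$ and $|e_1-e_0|\leq 1$, and (R1)--(R3) hold.

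Conversely, consider a record. We claim the following for each node $v=(j,a)$. Suppose that a configuration is in the entry state of $v$ and that each tape holds $\f{in}_v$ on the positions $z+[-2^j,2^{j+1})$, for some $z$ depending on the tape. Then each head is in $z+[0,2^j)$, and the transitions at the leaves below $v$ can be executed in order. They lead to the exit state of $v$, replace $\f{in}_v$ by $\f{out}_v$, and change nothing else.

For $j=0$ the claim is (R1), because each tape has exactly one mark. For $j>0$, we use (R2) to apply the claim first to $v_0$ at $z+e_0w$ and then to $v_1$ at $z+e_1w$. The statement about the head follows from $e_0\in\{0,1\}$.

By (R3), the claim applies to the root with $z=0$. So the leaves give an accepting run. In this induction, each node $v=(j,a)$ is visited with the configuration at time $a2^j$ and with $z$ divisible by $2^j$. As the head is in $z+[0,2^j)$, we have $z=z(v)$. Hence the record is the one built from this run in the first paragraph. \done

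\begin{proposition}
\label{toprog}
For every $(r,k)$-machine defining a problem $\Pi\in\CF(r,k)$, there is a $\plc$ program of width $k$ and arity $r$ that directly solves $\Pi$ and whose models correspond one-to-one to the clique-free runs.
\end{proposition}

\pf Let $\TM$ be the machine. Choose $\nu=cn\lceil\log_2(n+1)\rceil^c$, with an integer $c\geq 2$ so large that $\TM$ takes at most $\nu^r$ steps and its hypergraphs have at most $\nu$ vertices.

We first adapt the input and the output to our addresses. Suppose $2^\ell\geq\nu$. For $u\in[2^q]$, let the position $u$ of the input tape hold a letter that gives the truth values of ``$u_0=0$'' and of $p(u_0,\ldots,u_{d-1})$, for all $p\in\sigma\cup\{\f{elt}\}$, where $d$ is the arity of $p$. All other positions are blank.

A machine $\TM'$, which does not depend on $\ell$, works as follows. It finds $n$ as the first position where $\f{elt}$ is false, and $2^\ell$ as the second position with $u_0=0$. It extracts the instance and runs $\TM$. If $\TM$ accepts, $\TM'$ represents each edge, listed in increasing order, by an atom over a new predicate $\f{edge}$. For each atom $p(u_0,\ldots,u_{d-1})$ of the output, it records the name $p$ in the letter at the position $\sum_{h<d}u_h2^{h\ell}$ of a separate output tape. It then enters its accepting state and idles there deterministically.

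The added work is deterministic, so the accepting runs of $\TM$ and $\TM'$ correspond one-to-one. All input and output positions that $\TM'$ needs are below $\nu2^{(r-1)\ell}$. With binary counters and sorting, it reaches its decision within $c'\ell^{c'}\nu2^{(r-1)\ell}$ steps, for an integer constant $c'\geq 2$. Let $\ell$ be the least positive integer with $2^\ell\geq c'\ell^{c'}\nu$. Then $2^q$ steps suffice. Also $2^\ell=\Ot(n)$, so $N(n)=(q+1)2^\ell$ satisfies (D1).

We store a record for $\TM'$ in the cells. Let $v=(j,a)$ and $o\in[2^j]$. The \emph{label} of the cell $(j,a2^j+o)$ has two parts. The \emph{control} part consists of the two states of $v$ and of its transition or its numbers $e_b$. The other part consists, for each tape, of the letters of $\f{in}_v$ and $\f{out}_v$ at the positions $o-2^j$, $o$ and $o+2^j$. The set of labels is finite and depends only on $\TM'$. We introduce an $r$-ary predicate for each label, and add to $\Phi_0$ the following requirements.
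\begin{enumerate}
\item Each cell has exactly one label, whose control part contains a transition precisely when the level is 0. Other tuples have no label. Cells $x$ and $\f{first}(x)$ have the same control part, so this part depends only on the node.
\item The label of each cell of level 0 satisfies (R1).
\item For each cell $x$ of positive level, the labels of the four cells $\f{side}_b(x)$ and $\f{down}(\f{side}_b(x))$, $b=0,1$, agree with (R2).
\item The label of each cell $x$ of level $q$ agrees with (R3).
\item For $p\in\tau\cup\{\f{edge}\}$ of arity $d$, the atom $p(X_0,\ldots,X_{d-1})$ holds exactly when all $X_h$ have level 0 and, in the label of $\f{top}(X_0,\ldots,X_{d-1},0,\ldots,0)$, the middle $\f{out}$-letter of the output tape records $p$.
\end{enumerate}
Requirement 3 expresses all of (R2). Indeed, the shifts in (R2) are multiples of $w$, so its condition on words splits into one condition for each residue modulo $w$. If $x=(j,a2^j+o)$, the letters of $v$ at positions congruent to $o$ are stored in the two cells $\f{side}_b(x)$, and those of $v_b$ are stored in $\f{down}(\f{side}_b(x))$. In requirement 4, the initial letters and marks are determined by data atoms and by equalities with 0, applied to the coordinates of $\f{base}(x)$. Thus all five requirements are given by finitely many $r$-formulas.

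By Lemmas \ref{addr} and \ref{rec}, the expansions satisfying these formulas correspond one-to-one to the accepting runs of $\TM$, and $\tau\cup\{\f{edge}\}$ holds the output. Lemma \ref{fun} turns the formulas into a program of arity $r$ and width $r+1\leq k$. The additional clause
\[
\bigwedge_{1\leq i_1<\ldots<i_r\leq k}\f{edge}(X_{i_1},\ldots,X_{i_r})\Ra\fa
\]
removes exactly the runs that are not clique-free. \done

\subsection*{From programs to machines}

We treat the three formalisms together. A \emph{mixed program} is a pair $(R,C)$, where $R$ is a normal logic program and $C$ is an $\eplc$ program. Both are grounded over all constants of $D$, $R$ and $C$. Its models for data $D$ are the stable models of $D\cup R$ that satisfy $C$.

Fix a mixed program of width $k$ that directly solves a problem of arity $r$. We assume that the program has arity $r$, or that $r=k-1$. We regard $=$ and $<$ as data predicates, and let $D$ consist of $D_N(I)$ and their $O(N^2)$ true ground atoms. Let $U$ be the set of elements of $[N]$ that are not mentioned in the program. We may assume $|U|\geq k$, since this excludes finitely many instances, which a machine can handle by a table. A \emph{$k$-set} is a $k$-element subset of $U$.

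When grounding, we substitute constants for the free variables but do not expand e-atoms and c-atoms. Their ground instances are called \emph{counters}. The \emph{list} $L_\gamma$ of a counter $\gamma$ is the set of atoms obtained by substituting constants for its remaining variables. Fix an integer $B>1$ that exceeds all bounds in c-atoms. The truth of $\gamma$ in a set of atoms $M$ depends only on $\min(B,|M\cap L_\gamma|)$.

The \emph{support} of a ground atom, counter, rule or clause is the set of elements of $U$ that occur in it. A set of size at most $k$ is the support of boundedly many such objects. An atom is \emph{small} if its support has at most $r$ elements, and \emph{large} if its support is a $k$-set. Our assumption has three consequences.
\begin{itemize}
\item Every atom in the grounding or in a list is small or large. Large atoms exist only if $r=k-1$.
\item Data atoms and $\tau$-atoms are small.
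\item The support of a counter has at most $r$ elements. For $r=k-1$ this is because at least one of its variables is not free.
\end{itemize}
In particular, there are $O(N^r)$ small atoms and counters.

The machine will guess all small atoms, but only those large atoms that serve as witnesses. The others can be chosen separately for each $k$-set. A similar use of witnesses appears in the study of two-variable logic \cite{gkv97} and in the verification of Boolean matrix products \cite{kun18}. Certifying stability by an ordering of atoms is also a known device \cite{bd94}. Here we order only the small atoms.

A \emph{certificate} consists of:
\begin{enumerate}
\item a set $M_0$ of small atoms, with a linear order $\prec$;
\item for each counter $\gamma$, a set $W_\gamma\subseteq L_\gamma$ with $|W_\gamma|\leq B$;
\item for each $a\in M_0\setminus D$, a $k$-set $S_a$ containing the support of $a$;
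\item for each listed $k$-set $S$, a set $Z_S$ of large atoms with support $S$.
\end{enumerate}
Here a $k$-set is \emph{exceptional} if it is the support of an atom in some $W_\gamma$. It is \emph{listed} if it is exceptional or is one of the sets $S_a$.

For a $k$-set $S$, let $G_S$ be the set of ground rules and clauses whose support is contained in $S$. Let $Z$ be a set of large atoms with support $S$. We write $\f{Cl}_{S,Z}(Y)$ for the closure of $Y$ under the reduct of the rules of $G_S$ with respect to $M_0\cup Z$. We say that $Z$ \emph{fits} $S$ if
\begin{description}
\item[F1:] $M_0\cup Z$ satisfies $G_S$, where each counter $\gamma$ is evaluated as if exactly $|W_\gamma|$ atoms of its list were true;
\item[F2:] $Z\subseteq\f{Cl}_{S,Z}(M_0)$;
\item[F3:] for each counter $\gamma$ and each $a\in L_\gamma$ with support $S$, $a\in W_\gamma$ implies $a\in Z$, and the converse holds if $|W_\gamma|<B$.
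\end{description}
A certificate is \emph{valid} if
\begin{description}
\item[V1:] the data atoms of $M_0$ are those of $D$; moreover, for each counter $\gamma$ and each small $a\in L_\gamma$, $a\in W_\gamma$ implies $a\in M_0$, and the converse holds if $|W_\gamma|<B$;
\item[V2:] $Z_S$ fits $S$ for every listed $S$;
\item[V3:] each $a\in M_0\setminus D$ belongs to $\f{Cl}_{S,Z_S}(\{b\in M_0\colon b\prec a\})$, where $S=S_a$;
\item[V4:] for every $k$-set $S$ that is not exceptional, some set fits $S$.
\end{description}

\begin{lemma}
\label{cert}
A set $M_0$ is the set of small atoms of a model of the mixed program if and only if it is part of a valid certificate.
\end{lemma}

\pf Let $M$ be a model. For every $k$-set $S$, let $Z_S$ be the set of atoms of $M$ with support $S$. Let $W_\gamma$ be any subset of $M\cap L_\gamma$ of size $\min(B,|M\cap L_\gamma|)$. Outside counters, every atom in $G_S$ is small or has support $S$. So $M$ and $M_0\cup Z_S$ agree on these atoms, and (V1), (F1) and (F3) hold.

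Since $M$ is stable, its atoms are derived from $D$ in stages by the rules of the reduct. Order $M_0$ by stages, breaking ties arbitrarily. A rule whose head is a large atom with support $S$ has support exactly $S$, because it has at most $k$ variables. By induction on the stage, if $Y$ contains all small atoms of stages less than $t$, then $\f{Cl}_{S,Z_S}(Y)$ contains all atoms of $Z_S$ of stages at most $t$. Taking $Y=M_0$ gives (F2), and with it (V2) and (V4).

For $a\in M_0\setminus D$, take a rule that derives $a$ from atoms of earlier stages, and let $S_a$ be any $k$-set containing the support of this rule. The large atoms in its body have support $S_a$. The preceding observation then gives (V3).

Conversely, take a valid certificate. By (V4), we can choose a fitting set $Z_S$ for every $k$-set $S$ that is not listed. Put $M=M_0\cup\bigcup_S Z_S$. By (V1) and (F3), $W_\gamma\subseteq M\cap L_\gamma$, with equality if $|W_\gamma|<B$. So the values of counters used in (F1) are their values in $M$. Every ground rule and clause belongs to some $G_S$. Hence $M$ satisfies $C$, contains $D$, and is closed under the reduct of $R$ with respect to $M$.

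It remains to see that every atom of $M$ is derivable from $D$ in this reduct. For the rules of $G_S$, the reducts with respect to $M$ and to $M_0\cup Z_S$ coincide. Thus the small atoms are derivable by (V3) and induction along $\prec$. The large ones are then derivable by (F2). \done

Only (V4) concerns more than $O(N^r)$ objects. We turn it into a clique test. The exceptional sets have to be excluded by conditions on $k-1$ elements at a time. For this we use residues modulo small primes, a standard hashing device (see \cite{fks84}).

\begin{lemma}
\label{hyp}
From a certificate one can compute, in time $\Ot(N^r)$, an $r$-uniform hypergraph with $\Ot(N)$ vertices that has no $k$-clique if and only if (V4) holds.
\end{lemma}

\pf The \emph{color} of a set $F=\{x_1<\ldots<x_r\}\subseteq U$ records which atoms with support contained in $F$ belong to $M_0$, and the numbers $|W_\gamma|$ for all counters with support contained in $F$. In this description, $x_i$ is replaced by a formal symbol depending only on $i$. The number of colors thus depends only on the program. The \emph{pattern} of a $k$-set $S=\{x_1<\ldots<x_k\}$ assigns to each $r$-element set $E\subseteq\{1,\ldots,k\}$ the color of $\{x_i\colon i\in E\}$.

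Suppose $S$ is not exceptional. Then (F3) says only that $Z\cap L_\gamma=\emptyset$ whenever $|W_\gamma|<B$. All small atoms and counters relevant to (F1)--(F3) have their supports in $S$, and so in $r$-element subsets of $S$. Moreover, a bijection between two $k$-sets $S$ and $S'$ maps $G_S$ onto $G_{S'}$. Therefore the existence of a set that fits $S$ depends only on the pattern of $S$. So there is a finite set of \emph{bad} patterns, depending only on the program, such that (V4) fails exactly when some $k$-set that is not exceptional has a bad pattern.

If $r<k-1$, there are no exceptional sets. If $r=k-1$, define for each $r$-element set $F\subseteq U$ a set $X(F)$ as follows. It contains those $x\notin F$ for which $F\cup\{x\}$ is the support of an atom in some $W_\gamma$, where the support of $\gamma$ is contained in $F$. We have $|X(F)|\leq K$ for a constant $K$. The support of a counter has at most $k-1$ elements and is contained in the support of each atom of its list. Hence $S$ is exceptional if and only if $x\in X(S\setminus\{x\})$ for some $x\in S$.

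Let $\mathcal{P}$ consist of the first $kK\lceil\log_2N\rceil+1$ primes, where we put $K=0$ if $r<k-1$. Our hypergraph is a disjoint union of components, one for each bad pattern $\chi$, each $p\in\mathcal{P}$ and each tuple $(\rho_1,\ldots,\rho_k)$ of residues modulo $p$. The vertices of a component are the pairs $(i,x)$ with $1\leq i\leq k$, $x\in U$ and $x\equiv\rho_i \pmod p$. Its edges are the sets $\{(i,x_i)\colon i\in E\}$, with $|E|=r$, such that
\begin{enumerate}
\item the $x_i$ increase strictly with $i$, and $F=\{x_i\colon i\in E\}$ has the color $\chi(E)$;
\item if $r=k-1$ and $h$ is the index missing from $E$, then no element of $X(F)$ is congruent to $\rho_h$ modulo $p$.
\end{enumerate}
There are polylogarithmically many components, each with at most $kN$ vertices. The colors, the sets $X(F)$ and the edges can be computed by sorting in time $\Ot(N^r)$.

Since $r\geq 2$, any two vertices of a $k$-clique lie in a common edge. So a $k$-clique lies in one component and has the form $\{(1,x_1),\ldots,(k,x_k)\}$ with $x_1<\ldots<x_k$. The set of the $x_i$ has a bad pattern by condition 1, and it is not exceptional by condition 2.

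Conversely, let $S=\{x_1<\ldots<x_k\}$ have a bad pattern $\chi$ and not be exceptional. If $r=k-1$, consider the differences $|x_i-y|$ with $y\in X(S\setminus\{x_i\})$. There are at most $kK$ of them, and they are positive and less than $N$. Together they have at most $kK\log_2N$ prime divisors, so some $p\in\mathcal{P}$ divides none of them. If $r<k-1$, take $p=2$. With $\rho_i=x_i\bmod p$, the vertices $(i,x_i)$ form a $k$-clique in the corresponding component. \done

\begin{proposition}
\label{tomach}
Suppose that a problem $\Pi$ of arity $r$ is directly solved by a mixed program of width $k$. If the program has arity $r$, or if $r=k-1$, then $\Pi\in\CF(r,k)$.
\end{proposition}

\pf The machine computes $N$ and $D$ and guesses a certificate, giving $\prec$ by a numbering of $M_0$. The certificate has $O(N^r)$ entries of $O(\log N)$ bits each. An atom belongs to boundedly many lists, since it determines the values of the free variables of each e-atom or c-atom that it matches. Each instance of (V2) and (V3) depends only on objects whose support lies in one $k$-set. So (V1)--(V3) amount to $O(N^r)$ checks, each of which consults boundedly many entries. The machine performs all the look-ups together, by sorting, in time $\Ot(N^r)$.

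It rejects if a check fails, or if a $\tau$-atom of $M_0$ has an argument outside $[n]$. The latter never happens for a model, by (D2). Otherwise it outputs the $\tau$-atoms of $M_0$ and the hypergraph of Lemma \ref{hyp}. By Lemmas \ref{cert} and \ref{hyp}, the structures output on clique-free runs are exactly the sets of $\tau$-atoms of models, that is, the solutions. \done

\subsection*{Proof of Theorems \ref{main} and \ref{three}}

Let $\Pi\in\CF(r,k)$. Proposition \ref{toprog} gives a $\plc$ program of width $k$ and arity $r$, together with the one-to-one correspondence. It is also an $\eplc$ program.

To obtain a normal logic program we use the standard translation. For each program predicate $p$, take a new predicate $p'$ and the \emph{choice rules}
\[
p(t)\lla\n p'(t),\qquad p'(t)\lla\n p(t),
\]
where $t$ is a tuple of distinct variables. Replace each e-atom $\exists Y\,b$, with free variables $X$, by a new atom $e(X)$ defined by the rule $e(X)\lla b$. Then replace each clause by
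\[
f\lla a_1,\ldots,a_s,\n B_1,\ldots,\n B_t,\n f,
\]
where $f$ is a new propositional atom. The choice rules generate all interpretations of the program predicates, and the last rules eliminate those that violate a clause. Width and arity are preserved. This proves all the ``if'' directions, those of part (1) being the case $r=k-1$.

For the other directions, a normal logic program $R$ is the mixed program $(R,\emptyset)$. Given a $\plc$ or $\eplc$ program $P$, let $R$ consist of choice rules for the following atoms $p(t)$: all atoms over program predicates that occur in $P$, also inside e-atoms and c-atoms (with their bound variables made free), and one atom with distinct variables for each $p\in\tau$. The mixed program $(R,P)$ obeys the same bounds on width and arity. The ground program atoms that $R$ cannot choose affect neither the clauses of $P$ nor the solution. So $(R,P)$ directly solves the same problem as $P$. In all three cases, Proposition \ref{tomach} gives the ``only if'' direction of part (2) and, with $r=k-1$, that of part (1). \hfill$\Box$

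\end{document}
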